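\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{Recovering a one-dimensional potential from first-passage times under exponentially decaying drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Brownian particle with constant noise intensity is released at a fixed point of an unknown potential, and only the time at which it first reaches a threshold is recorded. We ask whether these times determine the potential, which is assumed to be twice continuously differentiable and to make the crossing certain. Without a superimposed drift they never do: for every potential we construct a continuum of others with exactly the same first-passage-time law. Exponentially decaying drifts of variable amplitude change the answer. With two or more distinct time constants, every potential is determined. With a single time constant $\tau$, we prove uniqueness in two cases. A potential whose curvature equals $-1/\tau$ at most once between the starting point and the threshold is determined among all potentials. A potential that grows like a confining polynomial of even degree, with an asymptotic expansion in integer powers, is determined within that class, however many wells it has. Spike-triggered adaptation supplies such drifts to an integrate-and-fire neuron. In the same cases, one infinite spontaneous spike train therefore determines the entire current--voltage relation, the reset and the adaptation parameters, up to the origin and unit of voltage. No stimulus is needed, and neither the noise nor the adaptation has to be weak.
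\end{abstract}

\section{Introduction}

In many experiments a fluctuating coordinate is hidden, and what is seen is the moment at which it crosses a level. The rupture of a molecular bond and the firing of a neuron are standard examples. First-passage-time (FPT) theory predicts the statistics of these moments from the forces acting on the coordinate. The experimenter needs the opposite inference, from the statistics to the forces.

In an integrate-and-fire (IF) neuron the coordinate is the membrane voltage and the force is the current--voltage relation of the cell. Each spike also increments one or several adaptation currents, which then decay exponentially \cite{SL,Pozzorini}. An interspike interval is thus a passage time under an exponential drift, whose amplitude is set by the earlier spikes \cite{U11,U16}. Lindner computed the effect of a weak drive on the moments of this time \cite{Lindner}. Urdapilleta obtained its density as a power series in the amplitude, for an arbitrary potential, through a recursive system of ordinary differential equations in the Laplace domain \cite{U15}. That recursion is our starting point.

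The closest work on the inverse question is due to Bal and Chou \cite{BC}. On a bounded interval, and with no time-dependent force, they recovered the drift from one FPT law provided that it is already known on half of the domain. They also gave a perturbative argument that such prior knowledge is needed, and showed how several starting points reduce it. Fok and Chou found numerically that static probe forces improve the reconstruction \cite{FC}, and time-dependent loading was proposed as a further step in \cite{FC,CD}. Mazzolo found other diffusions with the FPT density of a drifted Wiener process, and asked whether the Ornstein--Uhlenbeck process has such companions \cite{Mazzolo}. Recent reconstruction results use different observations, namely the exit time together with the exit side \cite{NV}, or the mean FPT as a function of the starting point \cite{KRS}. For neurons, see \cite{LD,VL} on identifying the parameters of a prescribed model.

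Here we show that exponential drifts can replace both prior knowledge of the potential and control of the starting point. Two time constants suffice for every potential. One time constant suffices under either of two conditions, (A) and (B) below. The first covers the perfect, leaky, quadratic and exponential IF models. The second restricts only the form of the potentials at infinity. In these cases an adapting neuron can be identified from its spontaneous spike times, whereas a neuron without adaptation never can.

Several classical ideas enter the proofs. We use the Borg--Marchenko theorem, and a zero-counting argument in the manner of Hochstadt and Lieberman \cite{HL}. Separating the two sides of a well by a second WKB invariant is an idea from semiclassical inverse spectral theory \cite{CdV}; the invariant used here is different, and comes from the decay of the drift. The ambiguity that we meet in an Abel inversion is known in seismology \cite{GM}. The counterexamples use double commutation \cite{GT}, which has been applied to Fokker--Planck spectra in \cite{Rosu}.

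\section{The inverse first-passage-time problem: Theoretical framework}

\subsection{The system and the results}

The particle starts at $x_0<x_{\rm thr}$ and, until it reaches $x_{\rm thr}$, obeys
\begin{equation}\label{langevin}
\frac{\rmd x}{\rmd t}=-U'(x)+\sum_{j=1}^N\frac{\epsilon_j}{\tau_j}\,\rme^{-t/\tau_j}+\sqrt{2D}\,\xi(t).
\end{equation}
Here $\xi$ is unit Gaussian white noise and the time constants $\tau_j>0$ are distinct. The system of \cite{U15} has $N=1$. Put
\[
y=\frac{x_{\rm thr}-x}{\sqrt D},\quad L=\frac{x_{\rm thr}-x_0}{\sqrt D},\quad b(y)=\frac{U'(x)}{\sqrt D},\quad \gamma_j=\frac1{\tau_j},\quad a_j=-\frac{\epsilon_j}{\tau_j\sqrt D}.
\]
Then the FPT $T$ is the time at which $0$ is reached by
\begin{equation}\label{sde}
\rmd Y=[b(Y)+a(t)]\,\rmd t+\sqrt2\,\rmd W,\qquad Y_0=L,\qquad a(t)=\sum_ja_j\rme^{-\gamma_jt}.
\end{equation}
Passage times do not depend on the origin or the unit of $x$, so the pair $(L,b)$ is the most that can be recovered. For given $D$ and $x_{\rm thr}$, it amounts to $x_0$ and $U'$.

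We write $a=(a_1,\dots,a_N)$ and $\bar a=\sum_ja_j$. The law of $T$ is $\mathcal P_a$, and the expectation is $\E_a$. Three functions occur throughout:
\begin{equation}\label{BVG}
B(y)=\int_0^yb,\qquad V=\frac{b^2}{4}+\frac{b'}{2},\qquad G_j(y)=\frac{\gamma_jy-b(y)}{2}.
\end{equation}
The system is \emph{admissible} if $b\in C^1[0,\infty)$ and $\int_0^\infty\rme^{-B}=\infty$. The last condition says exactly that the undriven particle reaches the threshold almost surely. Quantities of a second system carry an asterisk.

For $N=1$ we drop the index $j$ and consider two conditions.
\begin{itemize}
\item[(A)] The equation $U''(x)=-1/\tau$ has at most one solution in $[x_0,x_{\rm thr}]$. Equivalently, $G'$ has at most one zero in $[0,L]$.
\item[(B)] For large $y$, the function $b$ is smooth and has a termwise differentiable asymptotic expansion $b\sim b_dy^d+b_{d-1}y^{d-1}+\dots+b_{-1}y^{-1}+\cdots$, with $d\ge1$ odd and $b_d<0$.
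\end{itemize}
Condition (A) holds for the Wiener and Ornstein--Uhlenbeck processes, where $U''\ge0$. It also holds for the quadratic and exponential IF models with finite reset and threshold, where $U''$ is strictly monotone. It says nothing about $x<x_0$. Condition (B) allows any $C^2$ landscape on a bounded range, continued for instance by a harmonic or quartic trap.

\begin{theorem}\label{main}
Let $(L,b)$ and $(L^*,b^*)$ be admissible and be driven with the same rates $\gamma_1,\dots,\gamma_N$. Suppose that $\mathcal P_a=\mathcal P^*_a$ for all $a$ in a subset of $\mathbb R^N$ of positive Lebesgue measure. Then $L=L^*$ and $b=b^*$ on $[0,\infty)$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $N\ge2$;
\item[\rm(ii)] $N=1$ and $(L,b)$ satisfies {\rm(A)};
\item[\rm(iii)] $N=1$ and both $b$ and $b^*$ satisfy {\rm(B)}, possibly with different degrees.
\end{itemize}
\end{theorem}

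A \emph{neuron} consists of an admissible pair $(L,b)$ and $N\ge0$ adaptation currents $(\gamma_j,\Delta_j)$, with distinct rates and increments $\Delta_j>0$. Let $A_n\in\prod_j[\Delta_j,\infty)$ be the vector of amplitudes just after the $n$th spike. Given the past, the next interval $T_{n+1}$ has law $\mathcal P_{A_n}$, and
\begin{equation}\label{update}
A^j_{n+1}=A^j_n\,\rme^{-\gamma_jT_{n+1}}+\Delta_j .
\end{equation}
For $N=1$ this is the hidden Markov model of \cite{U11}. Only the intervals are observed.

\begin{theorem}\label{spikes}
Take two neurons with arbitrary initial amplitudes, the first with $N\ge1$. Suppose that the laws of their interval sequences $(T_n)_{n\ge1}$ are not mutually singular. Then they have the same $L$, the same $N$ and, up to order, the same pairs $(\gamma_j,\Delta_j)$. In each of the cases {\rm(i)--(iii)} they also have the same $b$.
\end{theorem}

\begin{theorem}\label{never}
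Let $N=0$. For every admissible $(L,b)$ there are pairwise distinct admissible systems $(L,b_c)$, $c>0$, with the same FPT law as $(L,b)$. If $b$ satisfies {\rm(B)}, so does every $b_c$.
\end{theorem}

Theorems \ref{main} and \ref{spikes} are proved in Sections \ref{recovery} and \ref{trains}, and Theorem \ref{never} in the Appendix.

We use the Borg--Marchenko theorem in the following form \cite{GS}. Consider $u''=(s+V)u$, with $V$ real and continuous. On a bounded interval, let $u$ vanish at one endpoint. On a half-line in the limit-point case, let $u$ be square integrable. Then the \emph{Weyl function}, which is $u'/u$ at the remaining endpoint as a function of $s$, determines $V$. By analyticity, its values for $s>0$ suffice for the nonnegative operators considered here.

\subsection{The undriven system}

Let $a=0$ and $s=k^2>0$, and let $v(y)$ be the expectation of $\rme^{-sT}$ for a particle released at $y$. This is a positive, non-increasing solution of $v''+bv'=sv$ with $v(0)=1$. The function $u_0=\rme^{B/2}v$ satisfies
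\begin{equation}\label{schr}
u_0''=(s+V)u_0 .
\end{equation}
Since $\rme^{B/2}$ is a positive solution for $s=0$, the Dirichlet eigenvalues of $-\partial_y^2+V$ on any bounded interval are positive.

\begin{lemma}\label{riccati}
For any $b\in C^1$, admissible or not, $u_0'/u_0=-k+O(1/k)$ as $k\to\infty$, locally uniformly in $y$.
\end{lemma}

\begin{proof}
The function $R=u_0'/u_0$ is finite, obeys $R'=k^2+V-R^2$, and is at most $b/2$. Fix $\ell$ and put $k_\pm^2=k^2\pm\max_{[0,\ell+1]}|V|$. For large $k$, comparison backwards from $\ell+1$ with the constant-coefficient Riccati equations gives
\[
-k_+\coth[k_+(\ell+1-y)]\le R(y)\le-k_-\tanh[k_-(\ell+\tfrac12-y)] .
\]
On $[0,\ell]$ both bounds are $-k+O(1/k)$.
\end{proof}

The next lemma is a half-line counterpart of a result in \cite{BC}.

\begin{lemma}\label{extend}
For an admissible system, $u_0\in L^2(0,\infty)$. If two admissible systems have $L=L^*$, $\mathcal P_0=\mathcal P_0^*$ and $b=b^*$ on $[0,L]$, then $b=b^*$ everywhere.
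\end{lemma}

\begin{proof}
We have $(\rme^Bvv')'=\rme^B(v'^2+sv^2)$ and $vv'\le0$, so $s\int_0^\infty u_0^2\le-v'(0)$. Equation (\ref{schr}) is non-oscillatory, hence in the limit-point case \cite{Hartman}. Its Weyl function is therefore $u_0'(0)$.

Under the stated hypotheses, $u_0$ and $u_0^*$ solve the same equation on $[0,L]$ with the same boundary values. They coincide there, so the Weyl functions agree and $V=V^*$. Then $b$ and $b^*$ solve $b'=2V-b^2/2$ with the same initial value.
\end{proof}

\subsection{Adding the exponential drifts}

Let $M^j_t=2^{-1/2}\int_0^t\rme^{-\gamma_jt'}\rmd W_{t'}$. These martingales have bounded quadratic variation, so $M_T$ has all exponential moments, with bounds independent of the starting point. By Girsanov's theorem \cite{RY}, $T$ is almost surely finite for every $a$, and for bounded $F$
\begin{equation}\label{girsanov}
\E_aF(T)=\E_0\Big[F(T)\exp\Big(a\cdot M_T-\frac14\int_0^Ta(t)^2\rmd t\Big)\Big].
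\end{equation}
The right side is entire in $a$. Thus, \emph{if $\mathcal P_a=\mathcal P_a^*$ on a set of positive measure, then $\mathcal P_a=\mathcal P_a^*$ for all $a\in\mathbb R^N$.}

Next, for fixed $a$ and $k\to\infty$,
\begin{equation}\label{short}
\log\E_a\rme^{-k^2T}=-kL-\tfrac12[B(L)+\bar aL]+o(1).
\end{equation}
To see this, fix $\delta>0$ and choose $\eta>0$ with $|a(t)-\bar a|\le\delta$ on $[0,\eta]$. The event $T>\eta$ contributes at most $\rme^{-k^2\eta}$. Up to time $\eta$ the process lies between those with drifts $b+\bar a\pm\delta$, to which Lemma \ref{riccati} applies. Now let $\delta\to0$. In particular, $\mathcal P_0$ determines $L$ and $B(L)$.

We also need the density $\phi(t;a)$ of $\mathcal P_a$. The driftless process, conditioned on $T=t$, is a three-dimensional Bessel bridge \cite{RY}. At time $t\sigma$ it can be written as
\[
q(\sigma)=\big|(1-\sigma)L\,\mathbf e+\sqrt{2t}\,\beta(\sigma)\big|,\qquad0\le\sigma\le1,
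\]
where $\mathbf e$ is a unit vector and $\beta$ a standard Brownian bridge in $\mathbb R^3$. Apply Girsanov's theorem relative to the driftless process, first on paths that stay below a given level, and then let that level increase. It\^o's formula gives $\int_0^Tb\,\rmd Y=-B(L)-\int_0^Tb'\,\rmd t$ and $\int_0^Ta(t)\,\rmd Y=-\bar aL-\int_0^Ta'(t)Y\,\rmd t$. Hence
\begin{align}
\phi(t;a)={}&\frac{L}{\sqrt{4\pi t^3}}\exp\Big(-\frac{L^2}{4t}-\frac{B(L)+\bar aL}{2}-\frac14\int_0^ta(t')^2\rmd t'\Big)\nonumber\\
&\times\E\exp\Big(t\int_0^1\Big[\sum_ja_j\rme^{-\gamma_jt\sigma}G_j(q)-V(q)\Big]\rmd\sigma\Big).\label{bridge}
\end{align}
This expression is positive and, by Fatou's lemma, lower semicontinuous. It is therefore bounded away from zero on compact subsets of $(0,\infty)\times\mathbb R^N$.

\subsection{The series solution at large Laplace variable}

Let $w(y;s,a)$ be the undriven expectation of $\exp(-sT+a\cdot M_T)$ for a particle released at $y$, and put $\Gamma=\sum_j\gamma_ja_j\,\partial/\partial a_j$. By the strong Markov property and It\^o's formula on bounded intervals, the Taylor coefficients of $w$ in $a$ are $C^2$ in $y$ and satisfy, order by order,
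\[
w''+(b+\bar a)w'+\tfrac14\bar a^2w-\Gamma w=sw,\qquad w(0)=1 .
\]
For $N=1$ this is the recursion of \cite{U15}, except for the term $\bar a^2w/4$, which appears because the Gaussian factor in (\ref{girsanov}) has been removed. The function $u=\rme^{(B+\bar ay)/2}w$ then satisfies
\begin{equation}\label{ueq}
u''=(s+V-a\cdot G)u+\Gamma u,\qquad u(0)=1 .
\end{equation}
By (\ref{girsanov}), $w(L;s,a)=\E_a\exp(-sT+\frac14\int_0^Ta(t)^2\rmd t)$. Thus the FPT laws determine $u(L;s,a)$.

Introduce the following power series in $\kappa\in\mathbb R^N$, on which $\Gamma$ acts as $\sum_j\gamma_j\kappa_j\,\partial/\partial\kappa_j$:
\begin{equation}\label{pr}
p(y)=\sqrt{1-\kappa\cdot G(y)},\qquad r(y)=\frac1{2p(y)}\Big[p'(y)-\Gamma\int_0^yp\Big].
\end{equation}

\begin{lemma}\label{wkb}
For every admissible system, as $k\to\infty$,
\[
\log u(L;k^2,k^2\kappa)=-k\int_0^Lp\,\rmd y-\int_0^Lr\,\rmd y+o(1),
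\]
in the sense that this holds for each Taylor coefficient in $\kappa$. Consequently the FPT laws determine $\int_0^Lp$ and $\int_0^Lr$ for all small $\kappa$.
\end{lemma}

\begin{proof}
Put $\rho=-u'/(ku)=\sum_n\rho_n\kappa^n$, where $n$ is a multi-index. Equation (\ref{ueq}) becomes
\begin{equation}\label{rho}
\rho^2=1-\kappa\cdot G+\frac1k\Big[\rho'-\Gamma\int_0^y\rho\Big]+\frac{V}{k^2}.
\end{equation}
We prove by induction on $|n|$ that
\begin{equation}\label{ind}
\rho_n=p_n+r_n/k+o(1/k).
\end{equation}
All estimates are locally uniform in $y\ge0$. For $n=0$ we have $p_0=1$ and $r_0=0$, and Lemma \ref{riccati} gives $\rho_0=1+O(k^{-2})$.

We first need a rough bound. The Taylor coefficients of $\log(w/v)$ are, up to factorials, the cumulants of $M_T$ under the probability weighted by $\rme^{-k^2T}/v(y)$. By Lemma \ref{riccati}, the mean of $\rme^{|M_T|}$ under this probability is at most $C\rme^{Ck}$. Each moment, and hence each cumulant, grows at most polynomially in $k$. The same is then true of $\int_0^y\rho_n$.

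Let $n\ne0$, assume (\ref{ind}) at lower orders, and put $X=\rho_n-p_n$. The coefficient of $\kappa^n$ in (\ref{rho}), combined with (\ref{pr}), gives
\[
X'-2k\rho_0X=-2r_n+(n\cdot\gamma)\int_0^yX+o(1).
\]
Fix $\ell$. By the mean value theorem there is $y_1\in(\ell+1,\ell+2)$, depending on $k$, at which $X$ is polynomially bounded. For $y\le\ell$,
\[
X(y)=X(y_1)\,\rme^{-2k\int_y^{y_1}\rho_0}+\int_y^{y_1}\rme^{-2k\int_y^z\rho_0}\Big[2r_n(z)-(n\cdot\gamma)\int_0^zX+o(1)\Big]\rmd z .
\]
The first term is exponentially small. If $\int_0^zX=O(k^\nu)$ for an integer $\nu\ge0$, the formula gives $X=O(k^{\nu-1})$. Since $\ell$ is arbitrary, we can repeat this until $X=O(1/k)$. One further application, with the continuity of $r_n$, gives $X=r_n/k+o(1/k)$. This proves (\ref{ind}), and integration over $[0,L]$ proves the lemma.
\end{proof}

The leading term gives all moments of $G=(G_1,\dots,G_N)$ on $[0,L]$. It thus determines the \emph{distribution} of $G$, that is, the image under $G$ of Lebesgue measure on $[0,L]$.

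\section{Recovery of the potential}\label{recovery}

We now prove Theorem \ref{main}. We already know that $\mathcal P_a=\mathcal P_a^*$ for all $a$, that $L=L^*$, and that $B(L)=B^*(L)$.

\subsection{Two or more time constants}

By (\ref{BVG}), $y=2(G_1-G_2)/(\gamma_1-\gamma_2)$ and $b=\gamma_1y-2G_1$. Hence $y^nb(y)$ is a polynomial in $G_1(y)$ and $G_2(y)$, with coefficients that depend only on $n$ and the rates. Lemma \ref{wkb} gives
\[
\int_0^Ly^n\,[b(y)-b^*(y)]\,\rmd y=0\qquad\text{for all }n\ge0 .
\]
So $b=b^*$ on $[0,L]$, and Lemma \ref{extend} proves case (i).

\subsection{One time constant: the standard neuron models}

For $N=1$ the distribution of $G$ does not tell us in which order its values are taken. The second term in Lemma \ref{wkb} does depend on this order. Since $\Gamma p=\gamma(p-1/p)/2$,
\[
\int_0^Lr=\frac12\log\frac{p(L)}{p(0)}-\frac\gamma4\iint_{0<y<z<L}\frac{p(y)}{p(z)}\,\rmd y\,\rmd z+\frac\gamma8\Big(\int_0^L\frac{\rmd y}{p}\Big)^2 .
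\]
The last term is fixed by the distribution. Put $\zeta=1/\kappa$ and continue analytically. The two systems then have the same function
\begin{equation}\label{K}
\mathcal K(\zeta)=\iint_{0<y<z<L}\frac{\sqrt{\zeta-G(y)}}{\sqrt{\zeta-G(z)}}\,\rmd y\,\rmd z-\frac{\log(\zeta-G(L))-\log(\zeta-G(0))}{\gamma}
\end{equation}
in the upper half-plane, with principal branches.

Assume (A), and consider all functions on $[0,L]$ only. We first show that $G^*$ also has at most one critical point. A number $e$ is a critical value of a $C^1$ function exactly when the measure of $\{|G-e|<\eta\}$, divided by $\eta$, is unbounded as $\eta\to0$. So $G$ and $G^*$ have the same critical values, and there is at most one. If $G^*$ had two critical points, it would be constant between them, since an extremum in between would give another critical value. Its distribution would then have an atom, and that of $G$ has none.

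Changing the sign of $\kappa$ replaces $G,G^*$ by $-G,-G^*$ in both invariants. We may therefore assume that the common maximum is not a critical value. Then $G$ decreases strictly on an interval $[0,y_c]$ and increases strictly on $[y_c,L]$, where $y_c$ may be an endpoint. The same holds for $G^*$ with a point $y_c^*$. Define
\[
S(e)=\int_0^L(e-G)_+^{1/2},\qquad F_-(e)=\int_0^{y_c}(G-e)_+^{1/2},\qquad F_+(e)=\int_{y_c}^L(G-e)_+^{1/2}.
\]
These functions are $C^1$ away from the critical value, because there the distribution has a locally bounded density. The functions $S$ and $F_-+F_+$ are common to both systems.

Let $e>\min G$ be noncritical and different from $G(0)$ and $G(L)$. Let $\zeta\to e$ in (\ref{K}), using dominated convergence. The integrand becomes real unless exactly one of $y,z$ lies in the interval $\{G<e\}$. If it is $z$, then $y<y_c$. If it is $y$, then $z>y_c$. Therefore
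\begin{equation}\label{ImK}
\operatorname{Im}\mathcal K(e+\mathrm i0)=2S'F_-+2SF_+'-\frac\pi\gamma\big(\mathbf 1_{e<G(L)}-\mathbf 1_{e<G(0)}\big).
\end{equation}

Suppose first that there is a critical value above $\min G$. The only critical point of each function is then not a global extremum, so both functions are strictly monotone. As $e$ increases to $\max G$, the first two terms of (\ref{ImK}) tend to zero, and the last gives the sign of $G(L)-G(0)$. Strictly monotone functions with the same direction and distribution are equal.

Suppose now that there is no critical value above $\min G$. Put $\delta=F_--F_-^*=F_+^*-F_+$. By (\ref{ImK}), the continuous function $S'\delta-S\delta'$ on $(\min G,\infty)$ agrees, except at finitely many points, with a step function that vanishes for large $e$. It is therefore zero. So $\delta/S$ is constant, and since $\delta$ vanishes for large $e$, we get $F_\pm=F_\pm^*$ on $(\min G,\infty)$. Abel's formula
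\[
\int_e^\infty\frac{F_-(e')}{\sqrt{e'-e}}\,\rmd e'=\frac\pi2\int_0^{y_c}(G-e)_+\,\rmd y
\]
gives, after differentiation, the length of the part of $\{G>e\}$ adjacent to $0$. In the same way $F_+$ gives the length of the part adjacent to $L$. Thus $\{G>e\}=\{G^*>e\}$ for all $e>\min G$, and $G=G^*$.

In both situations $b=b^*$ on $[0,L]$, and Lemma \ref{extend} proves case (ii).

\subsection{One time constant: landscapes with any number of wells}

When $G$ has many critical points, we work from infinity inwards. Assume (B) for both systems. Then $V\to\infty$ and $G\to\infty$, and $G'>0$ on some half-line $[\ell,\infty)$ with $\ell>L$. Let $H$ be the inverse of $G$ on this half-line. It has a termwise differentiable expansion in integer powers of $e^{1/d}$, beginning with a positive multiple of $e^{1/d}$.

Put $\chi=1$ on $[0,L]$ and $\chi=2$ on $(L,\infty)$, and define
\begin{equation}\label{theta}
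\Theta(E)=\int_{\{G<E\}}\frac{\chi\,\rmd y}{\sqrt{E-G}},\qquad I(E)=\int_{\{G<E\}}\chi\sqrt{E-G}\,\rmd y .
\end{equation}
We will show that the FPT laws determine $\Theta$ for large $E$, then the tail of $b$, and then all of $b$.

\subsubsection{A variational problem determined by the data}

In the notation of (\ref{bridge}), let $J_t=\int_0^1\rme^{-\gamma t\sigma}G(q)\,\rmd\sigma$, and define a measure on $\mathbb R$ by
\[
\nu_t(\rmd J)=\rme^{-L^2/4t}\,\E\big[\rme^{-t\int_0^1V(q)\rmd\sigma};\,J_t\in\rmd J\big].
\]
Up to factors common to the two systems, $\phi(t;a)$ equals $\int\rme^{atJ}\nu_t(\rmd J)$. For almost every $t$, the two densities are finite and equal for all rational $a$. Hence $\nu_t=\nu_t^*$ for almost every $t$.

Put $\Phi=\operatorname{arsinh}$. For $\kappa>0$,
\begin{equation}\label{Lambda}
\lim_{t\to0}t\log\int\rme^{\kappa\Phi(J)/t}\nu_t(\rmd J)=\Lambda(\kappa):=\max_q\Big\{\kappa\,\Phi\Big(\int_0^1G(q)\Big)-\frac14\int_0^1\dot q^2\Big\},
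\end{equation}
where $q$ ranges over the nonnegative $H^1$ paths with $q(0)=L$ and $q(1)=0$. This follows from Schilder's theorem for $\sqrt{2t}\,\beta$ and Varadhan's lemma \cite{DZ}. Indeed, $\kappa\Phi(J_t)-t^2\int V(q)$ converges uniformly on bounded sets of paths. It is also at most $C(1+\|q\|_\infty)$, because $G$ grows polynomially and $V$ is bounded below, and this gives the moment condition. The factor $\rme^{-L^2/4t}$ restores the action of the straight path. Finally, passing from a path in $\mathbb R^3$ to its norm cannot increase the action.

The maximum is attained, by coercivity and weak lower semicontinuity of the action. We conclude that $\Lambda=\Lambda^*$.

\subsubsection{The optimal paths}

For a maximizer $q$, write
\[
J=\int_0^1G(q),\qquad\lambda=\kappa\Phi'(J),\qquad E=J+\frac1{4\lambda}\int_0^1\dot q^2 .
\]
Reparametrizations of time preserve the constraint $q\ge0$. Stationarity under them gives
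\begin{equation}\label{energy}
\dot q^2=4\lambda\,[E-G(q)]\quad\text{almost everywhere}.
\end{equation}
Since $G\to\infty$, we have $\Phi(J)\ge\Lambda(\kappa)/\kappa\to\infty$ as $\kappa\to\infty$. Take $\kappa$ so large that $E\ge J>\max_{[0,\ell]}G$ for every maximizer.

The path cannot touch $0$ before $\sigma=1$. By (\ref{energy}), $\dot q^2/4\ge c>0$ almost everywhere on $\{q\le\ell\}$, so $q$ does not vanish on an interval. For small $\eta$, an interior zero would thus lie in a component of $\{q<\eta\}$ with $q=\eta$ at both ends. Replace $q$ by $\eta$ on that component. Per unit of its length, this saves at least $c$ in action and costs at most $\kappa\operatorname{osc}_{[0,\eta]}G$. For small $\eta$ this contradicts maximality.

Consequently $\ddot q=-2\lambda G'(q)$ on $[0,1)$. The velocity vanishes only at $q=H(E)$, where $\ddot q<0$. The path must exceed $L$, since $J>\max_{[0,L]}G$. It therefore rises from $L$ to $H(E)$ and then falls to $0$. Computing its duration and $\int_0^1[E-G(q)]$ from (\ref{energy}), we find
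\begin{equation}\label{param}
\Theta(E)=2\sqrt\lambda,\qquad J=J(E):=E-\frac{I(E)}{\Theta(E)},\qquad\kappa=h(E):=\frac{\Theta(E)^2}{4}\sqrt{1+J(E)^2}.
\end{equation}

We claim that $h$ is eventually strictly increasing. The range $y\le\ell$ contributes $O(E^{-1/2})$ to $\Theta$ and to $E\Theta'$. The rest of $\Theta$ is $2\int_{G(\ell)}^EH'(e)(E-e)^{-1/2}\rmd e$. Rescaling $e$ by $E$ before differentiating gives
\[
E\,\Theta'(E)=2\int_{G(\ell)}^E\frac{\frac12H'(e)+eH''(e)}{\sqrt{E-e}}\,\rmd e+O(E^{-1/2}).
\]
As $eH''/H'\to1/d-1$ and $H\to\infty$, it follows that $E\Theta'/\Theta\to\alpha:=1/d-1/2$. Since $I'=\Theta/2$, we then have $I/(E\Theta)\to1/(2\alpha+2)$. Both $J(E)/E$ and $J'(E)=\frac12+I\Theta'/\Theta^2$ tend to $(2\alpha+1)/(2\alpha+2)>0$. Hence $Eh'/h\to2\alpha+1=2/d>0$, which proves the claim.

The function $\Lambda$ is convex, so it is differentiable outside a countable set. Where it is differentiable, every maximizer satisfies $\Phi(J)=\Lambda'$ and $\frac14\int\dot q^2=\kappa\Lambda'-\Lambda$. At such $\kappa$ the two systems have the same $J$, $\lambda$ and $E$. By (\ref{param}), $\Theta(E)=\Theta^*(E)$ at $E=h^{-1}(\kappa)$. Continuity now gives a number $E_0$ such that
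\begin{equation}\label{same}
\Theta(E)=\Theta^*(E)\qquad\text{for all }E\ge E_0 .
\end{equation}

\subsubsection{The tail of the potential}

For large $e$, Fubini's theorem and (\ref{theta}) give
\[
\int_{-\infty}^e\frac{\Theta(E)}{\sqrt{e-E}}\,\rmd E=\pi\int_{\{G<e\}}\chi\,\rmd y=\pi\,[2H(e)-L].
\]
By (\ref{same}), $\Theta-\Theta^*$ is integrable and has compact support. Therefore
\begin{equation}\label{half}
H(e)-H^*(e)=\frac1{2\pi}\int_{-\infty}^{E_0}\frac{\Theta(E)-\Theta^*(E)}{\sqrt{e-E}}\,\rmd E=\sum_{n\ge0}c_n\,e^{-n-1/2},
\end{equation}
and the series \emph{converges} for large $e$. It contains the whole effect of the unknown wells.

The left side of (\ref{half}) has an asymptotic expansion with exponents in $(dd^*)^{-1}\mathbb Z$. Since $dd^*$ is odd, none of these is a half-integer. A first nonzero $c_n$ is thus impossible. So $H=H^*$ exactly for large $e$ and, after increasing $\ell$, we have $b=b^*$ on $[\ell,\infty)$.

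\subsubsection{From the tail to the threshold}

Let $m(s)$ be the common Weyl function of (\ref{schr}) on $[\ell,\infty)$. Since $V\to\infty$, it is meromorphic, with a pole at minus each Dirichlet eigenvalue of that half-line. Let $n(R)$ count the poles in $|s|\le R$. Comparison with Dirichlet problems on arbitrarily long bounded intervals gives
\begin{equation}\label{count}
n(R)/\sqrt R\to\infty .
\end{equation}

Let $\psi(y;s,z)$ solve (\ref{schr}) with $\psi(\ell)=1$ and $\psi'(\ell)=z$. It is affine in $z$, and its two coefficients are entire in $s$ and bounded by $C\rme^{C\sqrt{|s|}}$ for $y\le\ell$. Since $u_0\in L^2$, we have $u_0(L)=\psi(L;s,m(s))/\psi(0;s,m(s))$. The equality $u_0(L)=u_0^*(L)$ says that
\begin{equation}\label{quad}
\psi(L)\,\psi^*(0)-\psi^*(L)\,\psi(0)=f_0(s)+f_1(s)z+f_2(s)z^2
\end{equation}
vanishes at $z=m(s)$. This holds for $s>0$, and so as an identity of meromorphic functions.

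Dividing by $m^2$, we see that $f_2$ vanishes at every pole of $m$. By Jensen's formula, a nonzero entire function bounded by $C\rme^{C\sqrt{|s|}}$ has $O(\sqrt R)$ zeros in $|s|\le R$. Thus (\ref{count}) forces $f_2=0$. The same argument gives $f_1=0$, and then $f_0=0$.

So (\ref{quad}) vanishes for every $z$. For $s>0$, choose $z$ with $\psi(0;s,z)=0$; this is the Weyl function of $[0,\ell]$ at the endpoint $\ell$. We have $\psi(L;s,z)\ne0$, because $-s$ is not a Dirichlet eigenvalue on $[0,L]$. Hence $\psi^*(0;s,z)=0$. The two Weyl functions of $[0,\ell]$ agree, and so $V=V^*$ there. Finally, $b$ and $b^*$ solve $b'=2V-b^2/2$ with the same value at $\ell$. This proves case (iii) and completes the proof of Theorem \ref{main}. \qed

\section{Identification from a spontaneous spike train}\label{trains}

To prove Theorem \ref{spikes}, we show that the hidden amplitudes can be read from the intervals, and that they range over a set of positive measure.

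\subsection{The stationary regime}

Let $N\ge1$. Positive amplitudes can only delay the passage, by the comparison theorem for (\ref{sde}). Hence (\ref{update}) gives
\begin{equation}\label{lyap}
\E[\bar A_1\mid A_0=a]\le\vartheta\,\bar a+\sum_j\Delta_j,\qquad\vartheta=\E_0\,\rme^{-T\min_j\gamma_j}<1 .
\end{equation}
Let $s_1<\dots<s_{N+1}$ be the times elapsed, at spike $N+1$, since spikes $N,\dots,0$. Then
\begin{equation}\label{steps}
A^j_{N+1}=\Delta_j\Big(1+\sum_{l=1}^N\rme^{-\gamma_js_l}\Big)+a_j\rme^{-\gamma_js_{N+1}}.
\end{equation}
For fixed $s_{N+1}$, the Jacobian with respect to $s_1,\dots,s_N$ is a nonzero multiple of the generalized Vandermonde determinant $\det(\rme^{-\gamma_js_l})$, which does not vanish. So $A_{N+1}$ has an absolutely continuous law.

Now let $a$ range over a bounded set. Restrict $(s_1,\dots,s_N)$ to a small closed ball on which the first term of (\ref{steps}) is a diffeomorphism. Its image contains a ball of some radius $2\eta$. Restrict $s_{N+1}$ to $[t,t+1]$, with $t$ so large that the last term has norm below $\eta$. By (\ref{bridge}), the joint density of the $s_l$ is bounded below on this set, uniformly in $a$. The law of $A_{N+1}$ thus dominates a fixed multiple of Lebesgue measure on a fixed ball of radius $\eta$.

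This minorization and (\ref{lyap}) make $(A_n)$ positive Harris recurrent \cite{MT}. It has a unique invariant law, which is absolutely continuous, and the strong law of large numbers holds from every initial state. Each $T_{n+1}$ is a function of $(A_n,A_{n+1})$. Hence the time averages of bounded functions of finitely many consecutive intervals converge almost surely to their stationary means. For $N=0$ this is true because the intervals are independent.

If the laws of two interval sequences are not mutually singular, these limits must agree. The two neurons then have the same stationary law of $(T_n)_{n\in\mathbb Z}$.

\subsection{Reading the hidden amplitudes}

In the stationary regime, iteration of (\ref{update}) gives
\[
A^j_n=\Delta_j\big(1+\rme^{-\gamma_jT_n}+\rme^{-\gamma_j(T_n+T_{n-1})}+\cdots\big).
\]
The remainder tends to zero in probability, because the amplitudes are stationary and the sums of intervals diverge. Thus $A_n$ and $A_n^*$ are both functions of the past of one and the same interval sequence. Computing the conditional law of $T_{n+1}$ given this past in the two models, we obtain
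\begin{equation}\label{cond}
\mathcal P_{A_n}=\mathcal P^*_{A_n^*}\qquad\text{almost surely}.
\end{equation}
By (\ref{short}), $L=L^*$ and $\bar A_n-\bar A_n^*$ is a deterministic constant. For $n=1$ this says that
\[
\sum_jA_0^j\,\rme^{-\gamma_jT_1}-\sum_jA_0^{*j}\,\rme^{-\gamma_j^*T_1}
\]
is almost surely constant. Given the past, $T_1$ has a positive density on $(0,\infty)$, and all the amplitudes are positive. Exponentials with distinct rates are linearly independent. So the two sets of rates coincide and, after relabelling, $A_0=A_0^*$. By stationarity $A_1=A_1^*$, and (\ref{update}) gives $\Delta_j=\Delta_j^*$.

Since $A_0$ has an absolutely continuous law, (\ref{cond}) shows that $\mathcal P_a=\mathcal P_a^*$ on a set of positive Lebesgue measure. Theorem \ref{main} now completes the proof of Theorem \ref{spikes}. \qed

\section{Final remarks and discussion}

We have determined, to a large extent, what passage times from one starting point reveal about a potential. With no exponential drift, no admissible potential is identifiable. With two or more, all of them are. With one, uniqueness holds among all admissible potentials under condition (A), and it holds within the class (B). In cases (i) and (ii), the part of the potential between the reset and the threshold is read from the large-$s$ behaviour of the series of \cite{U15}.

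For neurons, adaptation is usually seen as an obstacle to analysis, because it destroys the renewal property. For inference this is an advantage. The cell exposes itself to a range of forces whose amplitudes can be computed from its own earlier spikes.

Two questions remain open. First, we have not proved uniqueness for $N=1$ and every admissible potential, and we know of no counterexample. The proof of case (iii) uses the regularity of the tail to obtain (\ref{same}), and the odd degree to remove the series (\ref{half}). Second, our theorems concern exact laws and infinite records, and give no rate of estimation. The proofs use analytic continuation and very short passage times, so severe ill-conditioning is to be expected, as in \cite{BC,FC}.

\section*{Appendix}
\subsection*{Potentials with the same FPT law in the absence of the drift}

We prove Theorem \ref{never}. In this appendix $m=\rme^B$. Let $g$ be a Dirichlet eigenfunction on $[0,L]$, continued to the half-line as a solution:
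\[
(mg')'=-\mu mg,\qquad g(0)=g(L)=0,\qquad\mu>0 .
\]
For $c>0$ define
\begin{equation}\label{family}
P=1+c\int_0^ymg^2,\qquad Q=1+\frac c\mu\int_0^ymg'^2,\qquad m_c=m\,\frac{Q^2}{P^2},\qquad b_c=\frac{m_c'}{m_c}.
\end{equation}
Then $b_c\in C^1$, and $b_c(0)=b(0)+2cg'(0)^2/\mu$, so these drifts are distinct. Integration by parts gives
\begin{equation}\label{QP}
\mu(Q-P)=c\,mgg' .
\end{equation}

\emph{Admissibility.} Put $g_c=g/Q$. From (\ref{QP}) we get $g_c'=g'P/Q^2$ and
\[
m_cg_c^2=-\frac1c\Big(\frac1P\Big)',\qquad m_cg_c'^2=-\frac\mu c\Big(\frac1Q\Big)',\qquad\frac1m-\frac1{m_c}=\frac c\mu\,(Qg_c^2)' .
\]
Suppose that $\int_0^\infty1/m_c<\infty$. By the first two identities and the Cauchy--Schwarz inequality, $g_c$ and $g_c'$ are integrable, so $g_c(\infty)=0$. The same inequality then gives $(c/\mu)Q(y)g_c(y)^2\le\int_y^\infty1/m_c$. The third identity now implies $\int_0^\infty1/m<\infty$, contrary to the admissibility of $b$.

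\emph{Equality of the laws.} Let $s>0$, and let $v$ be the Laplace transform of the FPT for the drift $b$. Thus $(mv')'=smv$, $v>0$ and $v'\le0$. Put
\[
\omega=\frac{m(gv'-g'v)}{s+\mu},\qquad\hat\omega=\omega+\frac{mg'v}{\mu},\qquad v_c=\frac{Pv-cg\omega}{Q}.
\]
Then $\omega'=mgv$, $\hat\omega'=mg'v'/\mu$ and $\mu\hat\omega-mgv'=-s\omega$. Differentiating twice, and using (\ref{QP}) each time, we find
\[
m_cv_c'=\frac mP\,(Qv'-cg'\hat\omega),\qquad(m_cv_c')'=\frac{mQ}{P^2}\big[sPv+cg(\mu\hat\omega-mgv')\big]=s\,m_cv_c .
\]
Again by (\ref{QP}),
\begin{align*}
(s+\mu)(Pv-cg\omega)&=(sP+\mu Q)\,v-c\,mg^2v'>0,\\
(s+\mu)(Qv'-cg'\hat\omega)&=(sQ+\mu P)\,v'-(cs/\mu)\,mg'^2v\le0 .
\end{align*}
So $v_c$ is a positive, non-increasing solution of the backward equation for $b_c$, with $v_c(0)=1$. It is bounded, and optional stopping identifies it as the Laplace transform of the FPT for $b_c$. At $y=L$ we have $g=0$ and $P=Q$. Hence $v_c(L)=v(L)$ for all $s>0$, and the two laws are equal.

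\emph{Preservation of {\rm(B)}.} The function $f=g'/g$ solves $f'+f^2+bf+\mu=0$. This equation has two formal solutions in integer powers of $y$, with the leading terms of $-b$ and of $-\mu/b$. By Borel's lemma, choose smooth functions $f_\pm$ with these expansions. The functions $\exp\int f_\pm$ solve a linear equation whose coefficients differ from those of $g''+bg'+\mu g=0$ by $O(y^{-n})$ for every $n$. Levinson's theorem \cite{CL} then gives two true solutions whose logarithmic derivatives have these expansions. Their ratio is exponentially small, so $g'/g$ has one of the two expansions.

If $g'/g\sim-\mu/b$, then $P'$ and $Q'$ are exponentially small, and $b_c$ has the same expansion as $b$. If $g'/g\sim-b$, repeated integration by parts in (\ref{family}) gives expansions of $P'/P$ and $Q'/Q$ in integer powers, both with leading term $-b_dy^d$. So $b_c=b+2Q'/Q-2P'/P$ has such an expansion, with leading term $b_dy^d$. All these expansions can be differentiated termwise, because $g'/g$, $P'/P$ and $Q'/Q$ satisfy Riccati equations whose coefficients have that property. \qed

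\end{document}
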